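# HOW MUCH OF THE RISK MUST THE PATIENTS IN AN OPTIMAL SEQUENTIAL CLINICAL TRIAL BEAR?

Claude

*Autonomous unpublished manuscript*

## Summary

The expected successes lost in a paired trial of two treatments are shared between the patients in the trial and those treated afterwards. This paper asks how small the first group's share can be when the trial is stopped optimally and the total number of patients has an arbitrary distribution. For each two-point symmetric prior, the minimum is found exactly. It always exceeds one quarter, and this constant is best possible. The method also proves a numerical conjecture of Simons. For general exchangeable priors there is no positive lower bound: if the effect size may vary by a factor of $R$, the infimum of the share is asymptotic to $c_0R^{-2/3}$, for an explicit constant $c_0\doteq .645$.

AMS *subject classifications*: Primary 60G40, 62C10, 62L15.

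*Key words and phrases*: Clinical trials, random horizon, optimal stopping, division of risk, sharp inequalities.

## 1. Introduction.

Suppose $M$ pairs of patients will need one of two treatments, whose success probabilities $(p_1,p_2)$ have an exchangeable prior. During a *testing phase*, each pair is split between the treatments. During the *utility phase* that follows, everyone receives the treatment that has produced more successes. The horizon $M$ is random and is not revealed in advance. An optimal rule ends the testing phase so as to minimize the expected successes lost through use of the inferior treatment.

This loss is a sum $A+B$, where $A$ is incurred in the testing phase and $B$ in the utility phase. Call $A/(A+B)$ the *share* of the testing phase. The optimality criterion ignores how the loss is divided, but a patient asked to enter the trial has reason to care. *Can an optimally stopped trial place only a small share of the loss on its own participants?*

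The fixed horizon model is due to Anscombe (1963) and Colton (1963). Lai, Levin, Robbins and Siegmund (1980) studied it for large horizons, and Simons (1986) studied it for dichotomous responses. Chernoff and Petkau (1981) treated a continuous-time version with normal priors, and evaluated numerically the part of the risk due to experimentation. Jobjörnsson and Christensen (2018) extended that version to general priors and to random horizons.

The closest earlier work is the report of Simons (n.d.), whose model is used here. For a two-point symmetric prior and a *geometric* horizon, his Theorem 6 evaluates $A$ and $B$. He finds that the share tends to one both as $E(M)\to\infty$ and as $E(M)\to0$. On numerical evidence, he suggests that it is least just before the optimal stopping level changes from one to two.

For a general horizon, the stopping boundary need not be monotone, and no formula for it is available. Nevertheless, the minimum share over all horizons can be found. Section 2 sets out the notation. Section 3 gives the exact minimum for two-point priors (Theorem 1), deduces the bound of one quarter, and proves Simons' conjecture (Theorem 2). Section 4 determines how the bound deteriorates when the size of the effect is also uncertain (Theorem 3).

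## 2. General mathematical formulation.

Assume that $0<E(M)<\infty$, and that $M$ is independent of $(p_1,p_2)$ and of the responses. Put
$$q_n=P(M>n),\qquad g_n=E(M-n)^+=\sum_{j\ge n}q_j .$$
Since $q_n$ is nonincreasing, $g_{n+j}\ge (g_n-jq_n)^+$.

Prior mass on $p_1=p_2$ contributes to neither loss, so assume there is none. Let $a=\max(p_1,p_2)$, $b=\min(p_1,p_2)$, $\omega=(a,b)$, and
$$\Delta=a-b,\qquad p=a(1-b)+b(1-a),\qquad v=1-p,\qquad Q=\Delta/p=\tanh\alpha .$$
Thus $p$ is the probability of an untied pair, $e^{2\alpha}$ is the odds ratio, and $Q$ is Yule's coefficient of association. Write $t_k=t(k)=\tanh k\alpha$. When $Q=1$, this means $t_0=0$ and $t_k=1$ for $k\ge1$.

Imagine testing continued indefinitely, and let $X_n$ be the absolute difference between the numbers of successes after $n$ pairs. Given $\omega$ and the responses, with $X_n=k\ge1$, the leading treatment is the better one with probability $(1+t_k)/2$. So, given $\omega$, $X$ is a Markov chain. It stays put with probability $v$, and moves from $0$ to $1$ with probability $p$. From $k\ge1$ it moves down or up with probabilities
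$$u_k=\tfrac12p(1-Qt_k),\qquad w_k=\tfrac12p(1+Qt_k).$$
Let $\Pi$ be its transition operator, and let $h_k=h(k)=kt_k/\Delta$. The addition formula for $\tanh$ gives $u_kt_{k-1}=\frac12p(t_k-Q)$ and $w_kt_{k+1}=\frac12p(t_k+Q)$. Hence
$$\Pi t(k)=t_k,\quad u_k(t_k-t_{k-1})=\tfrac12\Delta(1-t_k^2)\quad(k\ge1),\qquad \Pi h=h+1. \tag{1}$$
In particular, $t(X_n)$ is a submartingale, and the mean passage time from $j$ to $k>j$ is $h_k-h_j$.

A *rule* is a stopping time $T\le\infty$ for the responses, and the testing phase contains $T\wedge M$ pairs. With $g_\infty=q_\infty=0$,
$$A=E[\Delta(g_0-g_T)],\qquad B=E[\Delta g_T\{1-t(X_T)\}].$$
So an optimal rule maximizes the expected *reward* $E[\Delta g_Tt(X_T)]$.

Stopping at $X_n=0$ earns nothing, and it is agreed throughout that *the utility phase begins only when one treatment leads*. This convention costs nothing. It prevents a blind assignment of patients from being counted as a utility phase.

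The rewards are bounded and tend to zero. So optimal rules exist, and the earliest one stops at the first opportunity at which stopping is optimal (Chow, Robbins and Siegmund, 1971). All optimal rules have the same $A+B$, so the earliest has the smallest share.

One inequality holds for every rule:
$$E[\Delta\, q_{T-1}h(X_T);\,T<\infty]\le A. \tag{2}$$
Indeed, with $q_{-1}=1$,
$$q_nh(X_{n+1})-q_{n-1}h(X_n)\le q_n\{h(X_{n+1})-h(X_n)\},$$
and the right side has conditional mean $q_n$, given $\omega$ and the past. Multiply by $\Delta$, sum over $n<T\wedge j$, and apply Fatou's lemma.

## 3. Two-point symmetric priors.

In this section $\omega$ is fixed, with $0<b<a<1$. Define
$$H=\frac{2}{1-Q^2},\qquad K=\frac{H+\sqrt{H^2+4H}}2,\qquad L=K+p,\qquad C=\frac{L^2}{L+vp}.$$
Note that $H=2\cosh^2\alpha$, $K^2=H(K+1)$ and $u_k\le u_1=p/H$. Geometric distributions are taken on $\{0,1,\dots\}$.

**Theorem 1.** *For every distribution of $M$ and every optimal rule,*
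$$\frac{A}{A+B}\ \ge\ \frac1{1+(1-Q)C}. \tag{3}$$
*If $M-2$ is geometric with mean $K/p$, then stopping at the first untied pair is optimal and gives equality.*

**Proof of attainment.** Let $\tau$ be the waiting time for an untied pair, and let $V_n=Eg_{n+\tau}$. The rule $T=\tau$ has $A=\Delta(g_0-V_0)$ and $B=\Delta(1-Q)V_0$. It is optimal if
$$pV_{n+1}\le Hq_n \tag{4}$$
for all $n\ge1$. For then, by (1), the process equal to $g_nt(X_n)$ when $X_n\ge1$, and to $QV_n$ when $X_n=0$, is a supermartingale dominating $g_nt(X_n)$.

Suppose $q_{j+1}=\gamma q_j$ for all $j\ge n$, and put $\mu=p\gamma/(1-\gamma)$. Summing geometric series gives
$$V_n=\frac{\mu}{\mu+1}\,g_n,\qquad pV_{n+1}=\frac{\mu^2}{\mu+1}\,q_n. \tag{5}$$
For the stated horizon, (5) applies with $\mu=K$ for $n\ge1$, so (4) holds with equality. Moreover $q_0=1$, $g_1=L/p$ and $V_0=pg_1+vV_1$. Thus
$$V_0=\frac{L^2}{p(K+1)},\qquad g_0-V_0=\frac{L+vp}{p(K+1)},$$
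and $B=(1-Q)CA$. □

**Proof of lower bound.** Let $T$ be the earliest optimal rule. Call $(n,k)$, $k\ge1$, a *stopping point* if it is optimal to stop when $X_n=k$. The task is to show $B\le(1-Q)CA$. Some elementary facts about the constants are deferred to Lemma 1 below.

*Step 1. Reduction to bounded $M$.* Replacing $M$ by $M\wedge j$ replaces $g_n$ by $(g_n-g_j)^+$. A stopping point $(n,k)$ remains one. This is trivial if $n\ge j$. Otherwise, for any stopping time $\sigma$ with $n\le\sigma\le j$, the submartingale property gives
$$E_{n,k}[(g_\sigma-g_j)t(X_\sigma)]\le(g_n-g_j)t_k .$$
So truncation does not increase $A$. It changes the minimal value of $A+B$ by at most $\Delta g_j$, which tends to zero. Hence $M$ may be assumed bounded.

*Step 2. A necessary condition for stopping.* At a stopping point $(n,k)$, consider the following alternative: test one more pair and, if $X$ falls to $k-1$, continue until it returns to $k$. Let $D$ be the expected decrease of $g$ during such a return. The alternative is no better than stopping, so
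$$g_nt_k\ge g_{n+1}(t_k-u_kt_{k-1})+u_kt_k(g_{n+1}-D).$$
For $k=1$, $g_{n+1}-D=V_{n+1}$, and this is (4). In general, by (1), it says
$$\tfrac12\Delta(1-t_k^2)g_{n+1}\le t_k(q_n+u_kD).$$
The increments of $t_k$ are at most $Q$, so $D\le q_n(h_k-h_{k-1})\le(2k-1)q_n/p$. Put
$$f_k=f(k)=\frac{1-t_k}{1-Q},\qquad x=e^{-2\alpha},\qquad [k]=1+x+\dots+x^{k-1}.$$
Since $t_k/(1+t_k)=[k]Q/(1+Q)$, one obtains
$$pf_kg_{n+1}\le[k](H+2k-1)q_n. \tag{6}$$
Also,
$$ph_k=k[k]\frac{1+x}{1+x^k}\ \ge\ k[k]\ \ge\ 3[k]-2 . \tag{7}$$
Now $f_k\le1$ for $k\ge1$, and $[k](H+2k-1)=2k[k]+(H-1)[k]$. So (6) and (7) give $f_kg_n\le\psi_kq_n$ at every stopping point, where
$$\psi_k=1+\frac{2(H-1)}{3p}+\frac{H+5}{3}\,h_k,\qquad k\ge0 .$$

*Step 3. A preliminary bound.* For the earliest optimal rule started at $(n,k)$, let
$$\Phi_n(k)=E_{n,k}[f(X_T)g_T-C(g_n-g_T)].$$
It must be shown that $\Phi_0(0)\le0$. At a stopping point, $\Phi_n(k)=f_kg_n$. Elsewhere, $\Phi_n(k)=\Pi\Phi_{n+1}(k)-Cq_n$. Since $(H+5)/3\le H+\frac13<C$, (1) gives $\Pi\psi\le\psi+C$. Backward induction then yields
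$$\Phi_n(k)\le\psi_kq_n\qquad(n,k\ge0). \tag{8}$$

Write $y_n=\Phi_n(0)$ and $z_n=\Phi_n(1)$, so that
$$y_n=vy_{n+1}+pz_{n+1}-Cq_n. \tag{9}$$
Call $n$ *closed* if $(n,1)$ is a stopping point, and *open* otherwise. Then
$$z_n=g_n\quad(n\text{ closed}),\qquad z_n\le g_{n+1}-Cq_n\quad(n\text{ open}). \tag{10}$$
In either case $z_n\le g_n$. Conditioning on the first untied pair therefore gives $y_n\le V_n-C(g_n-V_n)$. With (4), this shows
$$y_{n+1}+Cg_{n+1}\le(1+C)Hq_n/p\qquad(n\text{ closed}). \tag{11}$$

*Step 4. The main induction.* Let
$$\epsilon=\frac{p^2}{L+vp},\qquad \nu=Cv-p,\qquad\lambda=\min(1,v/p).$$
The following assertions will be proved together by backward induction:

(I) $vy_n+pz_n\le Cq_n$.

(II) If $n$ is closed, then $y_n+\epsilon z_n\le0$ and $\lambda y_n+z_n\le Lq_n/p$.

(III) If $n$ is open, then $\lambda y_n+z_n\le Cq_n/p$.

By (9), assertion (I) at $n+1$ implies $y_n\le0$. So this will finish the proof.

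For large $n$, all terms vanish. Suppose the assertions hold at all times after $n$. Drop the subscript $n$, and use a prime for $n+1$. Then $y\le0$, $y'\le0$ and $q'\le q$.

*Case 1: $n$ is closed.* By Lemma 1(b), (11) can be written $(C-\epsilon)q\ge(p/K)(y'+Cg')$. Put $\rho=v-p/K$. Then $0\le\rho\le1$ and $p+\epsilon-pC/K=\epsilon\rho$, by Lemma 1(a,b). Since $z=g'+q$, (9) gives
$$y+\epsilon z=vy'+pz'+\epsilon g'-(C-\epsilon)q\ \le\ \rho(y'+\epsilon g')-p(g'-z').$$
If $n+1$ is closed, the right side is nonpositive by (II). If $n+1$ is open, then $g'-z'\ge(1+C)q'$ by (10). The right side is then at most
$$\epsilon z'-(p-\epsilon)(g'-z')\le\{\epsilon\psi_1-(p-\epsilon)(1+C)\}q'\le0,$$
by (8) and Lemma 1(d). Thus $y+\epsilon z\le0$.

Next, (9), (11) and $z'\le g'$ give
$$y+\nu z\le\{v(1+C)H/p+\nu-C\}q=(\nu-\epsilon)Lq/p,$$
where the equality follows from the two identities in Lemma 1(b). So the inequality
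$$y+sz\le(s-\epsilon)Lq/p$$
holds for $s=\epsilon$ and for $s=\nu$, and hence for all $s$ between them. By Lemma 1(c), both $p/v$ and $1/\lambda$ lie in this range. The choice $s=p/v$ gives (I), because $(p-v\epsilon)L/p=C$. The choice $s=1/\lambda$ completes (II).

*Case 2: $n$ is open.* Since $y\le0$ and $p\lambda\le v$, (III) implies (I). So only (III) needs proof.

If $n+1$ is closed, then $z\le z'-Cq$ by (10). Using (8), (9), (II) and Lemma 1(b,d),
$$\begin{aligned}\lambda y+z&\le v(\lambda y'+z')+(1+\lambda)(pz'-Cq)\\&\le\{vC/p+v^2+2(p\psi_1-C)\}q\ \le\ (vC/p+C)q=Cq/p .\end{aligned}$$
If $n+1$ is open, use (8), (9), (III) and Lemma 1(d):
$$\begin{aligned}\lambda y+z&=v(\lambda y'+z')+u_1y'+\lambda(pz'-Cq)+w_1\Phi_{n+1}(2)-Cq\\&\le\{vC/p+p\psi_1+w_1\psi_2-2C\}q\ \le\ Cq/p .\qquad\square\end{aligned}$$

**Lemma 1.**

(a) $K\ge1+\sqrt3$, $\ K-H=H/K=K/(K+1)\in[\sqrt3-1,1)$, $\ Hv^2\ge2p^2$, *and* $Kv\ge p$.

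(b) $C=K+(K+1)\epsilon$, $\ (1+C)H=K(C-\epsilon)$, $\ C\ge K+p^2$, *and* $0\le L-C\le vp$.

(c) $\epsilon\le p/3$ *and* $\nu\ge\max(1,p/v)$.

(d) $C\le p\psi_1$, $\ \epsilon\psi_1\le(p-\epsilon)(1+C)$, $\ v^2+2p\psi_1\le3C$, *and* $p\psi_1+w_1\psi_2\le3C$.

**Proof.** (a) The first two assertions follow from $H\ge2$ and $H=K^2/(K+1)$. The others follow from $K\ge\cosh\alpha$ and
$$v=ab+(1-a)(1-b)\ge2\{ab(1-a)(1-b)\}^{1/2}=p/\cosh\alpha .$$

(b) The first identity follows from $L^2-K(L+vp)=(K+1)p^2$. It gives $1+C=(K+1)(1+\epsilon)$ and $C-\epsilon=K(1+\epsilon)$, and hence the second. The inequalities follow from $L+vp=K+1-v^2$ and $L-C=Lvp/(L+vp)$.

(c) Clearly $\epsilon\le p^2/L\le p/3$. Let $s=\min(v,\frac12)$. Since $\nu=(1+C)v-1$, the second claim is $(1+C)vs\ge1$. Now $1+C=(K+1)(K+2p)/(K+1-v^2)$, so the claim is
$$(K+2p)vs+v^2/(K+1)\ge1 .$$
By (a), the left side is at least $vs(H+1+2p)$. For $v\ge\frac12$, this is at least $v(5-2v)/2\ge1$. For $v\le\frac12$, it is at least $2p^2+v^2(1+2p)=1+p^2(1-2v)\ge1$.

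(d) Since $p\psi_1=H+1+p$, one has $C\le L\le p\psi_1\le2L$. So $\epsilon\psi_1\le2p\le(p-\epsilon)(1+C)$. Next, $3(\sqrt3-1)>35/16$, so (a) and (b) give
$$3C\ge3H+\tfrac{35}{16}+3p^2. \tag{12}$$
The right side exceeds $v^2+2p\psi_1=2H+3+p^2$. Finally, $w_1=p(1-1/H)$ and $w_1h_2=2$, so
$$p\psi_1+w_1\psi_2=\frac73H+3+\frac2{3H}+p\Big(2-\frac1H\Big)\le\frac73H+\frac{10}3+\frac1{3H}+\frac1{12H^2}+3p^2 .$$
Here $pr\le3p^2+r^2/12$ was used with $r=2-1/H$. For $H\ge2$, the last expression is at most the right side of (12). □

**Corollary 1.** *For every two-point symmetric prior, every distribution of $M$, and every optimal rule,*
$$\frac{A}{A+B}\ge\frac{1+Q}{4+Q}>\frac14 .$$
*The constant $1/4$ cannot be increased.*

**Proof.** It suffices to show $C\le\frac32H$, for then $(1-Q)C\le3/(1+Q)$. By Lemma 1,
$$C-H=\frac HK+\frac{(K+1)p^2}{K+2p-p^2}.$$
The first term is at most $(\sqrt3-1)H/2$. For fixed $H$, the second increases with $p$, so it is largest when $Hv^2=2p^2$. In that case $v\le\frac12$ and $p^2\le H/8$, and the term equals
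$$\frac{p^2}{1-v^2/(K+1)}\le\frac{H/2}{4-1/(K+1)}\le(2-\sqrt3)H/2 .$$
So $C-H\le H/2$. As $a,b\to\frac12$, one has $Q\to0$ and $C\to(\frac32+\sqrt3)^2/(\frac74+\sqrt3)=3$. Sharpness follows from Theorem 1. □

The bound is nearly sharp even for a known horizon. If $M\equiv8$ and $p=.497$, then $pV_2=6p-1+v^6<2$, so (4) holds for all $n\ge1$. As $Q\to0$, the share tends to $(1-v^8)/(8p)<.2505$.

The next theorem confirms Simons' conjecture.

**Theorem 2.** *Among geometric horizons, the least share of an optimal rule is $\{1+(1-Q)K\}^{-1}$. It is attained only when $E(M)=K/p$, the largest mean for which stopping at level one is optimal. Its infimum over $a$ and $b$ is $2-\sqrt3$.*

**Proof.** By Theorem 2 of Simons (n.d.), the earliest optimal rule stops when $X$ first reaches a constant level $\ell$.

By (4) and (5), with $\mu=pE(M)$, one has $\ell=1$ exactly when $\mu\le K$. In that case (5) gives $B=(1-Q)\mu A$.

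If $\ell\ge2$, then (6) and (7) give $f_\ell g_{n+1}\le\frac12(H+3)h_\ell q_n$ for every $n$. Taking $n=T-1$ and using (2),
$$B\le\tfrac12(H+3)(1-Q)A<(1-Q)KA .$$

Finally, Lemma 1(a) gives $(1-Q)K\le(1+\sqrt3)/(1+Q)$, and $(1-Q)K\to1+\sqrt3$ as $Q\to0$. □

TABLE 1. *Least share of the testing phase.*

| $(a,b)$ | All horizons | Geometric horizons | $K/p$ |
|---|---|---|---|
| (.51, .49) | .2575 | .2758 | 5.5 |
| (.6, .4) | .3240 | .3437 | 6.0 |
| (.7, .3) | .3927 | .4100 | 8.0 |
| (.9, .1) | .4872 | .4911 | 51.8 |

## 4. General exchangeable priors.

Say that a prior has *spread at most $R$* if $Q_0\le Q\le RQ_0$ almost surely, for some constant $Q_0>0$. Let $\varphi(R)$ be the infimum of the share over all such priors, all distributions of $M$, and all optimal rules. With $\xi$ standard normal, put
$$c=E|\xi|^3\cdot\max_{z>0}\frac{z}{E|z+\xi|^3}\doteq.3985 .$$

**Theorem 3.** *As $R\to\infty$,*
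$$\varphi(R)\sim3\Big(\frac{c}{4R}\Big)^{2/3}.$$
*This is attained asymptotically by four-point priors with fixed horizons.*

**Interpretation.** Since $\varphi$ is nonincreasing, it is positive for every $R$. So any bound on the spread forces a positive share, whatever the horizon. But four-point priors already allow the share to be arbitrarily small. The constant in the Summary is $c_0=3(c/4)^{2/3}$.

In both parts of the proof, $N=\lceil(4R/c)^{2/3}\rceil$, so the assertion is $\varphi(R)\sim3/N$.

**Proof of lower bound.** By Lemma 2 below, simple random walk $S$ has a stopping time $\sigma\le N$ with
$$d:=E|S_\sigma|\sim\tfrac32c\sqrt N,\qquad \bar\sigma:=E(\sigma|S_\sigma|)/d\sim N/3 .$$
Fix $0<\eta<1$, and let
$$\Lambda=\max\Big\{1+\bar\sigma,\ 2+\frac2\eta+\frac{2R}{(1-\eta)^2d}\Big\}\sim\frac{N}{3(1-\eta)^2}.$$
It is enough to show that $B\le\Lambda A$ for all large $R$, uniformly in the prior and the horizon.

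Suppose an optimal rule stops at time $n$, with $X_n=k\ge1$ and $q_n>0$. Write $t=t_k$ and $h=h_k$; these depend on $\omega$. As a function of $Q$, $t$ is increasing and concave, because $dt/dQ=k\cosh^2\alpha/\cosh^2k\alpha$, and it vanishes at $0$. Let $t_*$ be the smaller of $1/R$ and the value of $t$ at $Q_0$. Then $t_*\le t\le Rt_*$ almost surely.

Divide the future into *stages*, each ending when the signed difference in successes has changed by $k$. Given $(p_1,p_2)$, the stages are independent and have mean duration $h$, and each favors the better treatment with odds $e^{2k\alpha}$. The duration of a stage is independent of its direction, because reflecting its path multiplies the probability by a constant.

Consider the following alternative to stopping. Observe one stage, and stop if $X=2k$. If instead $X=0$, then with probability $\eta$ observe one more stage and stop. With probability $1-\eta$, apply $\sigma$ to the directions of the subsequent stages.

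Let $\Delta q_nh\Gamma$ be the resulting increase in expected reward, given $\omega$ and the first $n$ pairs. Put $Y=g_n/(q_nh)$ and $Z=(1-t^2)Y$. Three facts bound $\Gamma$.

(i) Given the directions, if $J$ stages are used, the expected final value of $g$ is at least $q_nh(Y-J)^+$.

(ii) The first stage ends at $0$ with probability $(1-t^2)/2$. Its other outcome contributes at least $\Delta q_nh\,t(Y-1)$ to the expected reward, since $\frac12(1+t^2)t_{2k}=t$.

(iii) Starting from $0$, a sequence of $j$ directions with sum $S_j$ has probability $\cosh(k\alpha S_j)/(2\cosh k\alpha)^j$. Its product with $\tanh(k\alpha|S_j|)$ is at least $2^{-j}(1-t^2)^{j/2}\,t|S_j|$.

Since $(1-t^2)(Y-J)^+\ge(Z-J)^+$, these facts give
$$\Gamma\ge-t+\tfrac12t\big\{\eta(Z-2)^++(1-\eta)(1-t^2)^{N/2}d\,(Z-1-\bar\sigma)^+\big\}. \tag{13}$$
(When $t=1$, $Z=0$ and (iii) is not needed.) For large $R$, it follows that
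$$\Gamma\ge\tfrac12(1-\eta)^2t_*d\,(Z-\Lambda). \tag{14}$$
To see this, suppose first that $Z\le2+2/\eta$. Then the right side of (14) is at most $-Rt_*\le-t\le\Gamma$. If $Z>2+2/\eta$, then (13) gives
$$\Gamma\ge\tfrac12t\{\eta+(1-\eta)(1-t^2)^{N/2}d\}(Z-\Lambda)^+ .$$
This implies (14) when $\eta t\ge t_*d$. Otherwise $t<d/(\eta R)$, so $Nt^2=O(R^{-2/3})$. Then $(1-t^2)^{N/2}\ge1-\eta$ for all $R$ beyond a value depending only on $\eta$, and (14) follows again.

By optimality, the posterior mean of $\Delta q_nh\Gamma$ is nonpositive. The coefficient of $Z-\Lambda$ in (14) does not depend on $\omega$. So, with $E_n$ denoting posterior expectation,
$$E_n[\Delta g_n(1-t)]\le E_n[\Delta q_nhZ]\le\Lambda E_n[\Delta q_nh].$$
The inequality between the outer terms is trivial when $q_n=0$. Integrate it over $\{T=n\}$, sum over $n$, and use (2) to obtain $B\le\Lambda A$. □

**Proof of upper bound.** Let $M\equiv m$ and $p=N/m$, where $m\to\infty$ with $R$ fixed. The prior has two symmetric components, both with untied probability $p$.

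- Component 1 has mass $\pi_1$ on $(p,0)$ and $(0,p)$, so that $Q=1$.
- Component 0 has mass $\pi_0$ on $(a,b)$ and $(b,a)$, chosen so that $Q=1/R$ and $a,b\to0$.

Then $ma\to N(1+1/R)/2$ and $mab\to0$. In this proof, subscripts on $P$ and $E$ indicate the component.

Let $W$ be the supremum of $E_0[(m-\sigma)^+t(X_\sigma)]$ over stopping times $\sigma$. Given $(p_1,p_2)$ in component 0, the signed difference in successes is a centered walk with step variance at most $p$, plus a drift which is at most $N/R$ in size up to time $m$. Also $t_k\le k\alpha$, and $\alpha\sim1/R$. So Lemma 2 gives $W\le mw$, where $w$ does not depend on $m$ and
$$w=\alpha\{c\sqrt N+O(1)\}\sim4/N .$$
Choose $\pi_1/\pi_0=(1+2/R)Nw/(2R)$.

Suppose the first untied pair occurs at time $n<m$ and is preceded only by double failures. It will be shown that, for large $m$, stopping is then strictly optimal. The posterior odds on component 1 are at least $\pi_1/\pi_0$. Consider any rule which takes $\sigma$ further pairs, $1\le\sigma\le m-n$. Under component 1, the expected reward falls by $pE_1\sigma$.

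Let $\zeta$ index the first further pair in which the treatment now trailing succeeds. The process $t(X)$ is a martingale until $X$ reaches $0$, and this cannot happen before $\zeta$. So under component 0, the expected reward rises by at most $(p/R)WP_0(\zeta\le\sigma)$. Each of the two outcomes in which the trailing treatment fails is no more likely under component 0 than under component 1. Therefore
$$P_0(\zeta\le\sigma)\le a\sum_{j\ge0}P_0(\sigma>j,\ \zeta>j)\le aE_1\sigma .$$
For large $m$, $\pi_1>\pi_0\,amw/R$. So continuing is strictly worse, as claimed.

Under component 0, a double success precedes the first untied pair with probability at most $ab/p$. Hence
$$A\le\pi_1+(\pi_0/R)(1+mab),\qquad A+B\ge\pi_0(p/R)(m-W)\ge(\pi_0/R)N(1-w).$$
Letting $m\to\infty$,
$$\varphi(R)\le\frac{1+(1+2/R)Nw/2}{N(1-w)}\sim\frac3N.\qquad\square$$

The remaining lemma is a discrete form of the problem that governs Anscombe's model near the end of a fixed horizon. The boundary constant $z_0\doteq.764$ in its proof appears in Chernoff and Petkau (1981). The comparison with normal steps is Lindeberg's method.

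**Lemma 2.** *Let $S$ be a random walk from $0$ whose steps have mean zero, absolute value at most $2$, and variance $s^2\in(0,1]$. For every stopping time $\sigma\le m$,*
$$E[(m-\sigma)|S_\sigma|]\le c\,s\,m^{3/2}+O(m), \tag{15}$$
*with an absolute implied constant. For simple random walk, there are stopping times $\sigma\le m$ with $E|S_\sigma|\sim\frac32c\sqrt m$ and $E(\sigma|S_\sigma|)\sim\frac12cm^{3/2}$ as $m\to\infty$.*

**Proof.** Let $F(y,x)=E|x+\sqrt y\,\xi|^3$. Let $\kappa$ be the maximum of $z/F(1,z)$, attained at $z_0$, so that $c=\kappa F(1,0)$. By scaling,
$$y|x|\le\kappa F(y,x),\quad\text{with equality when }|x|=z_0\sqrt y. \tag{16}$$
The second derivative of $F$ in $x$ is 6-Lipschitz. Since $S_1$ and $s\xi$ have the same first two moments, Taylor's theorem gives
$$|EF(y,x+S_1)-F(y+s^2,x)|\le E|S_1|^3+s^3E|\xi|^3\le4s^2 .$$
Summing up to time $\sigma$,
$$|EF(s^2(m-\sigma),S_\sigma)-F(s^2m,0)|\le4s^2m .$$
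With (16), this proves (15).

For simple random walk, let $\sigma$ be the first $j$ with $|S_j|\ge z_0\sqrt{m-j}$. The overshoot is at most $1+z_0$, and both sides of (16) are $O(m)$-Lipschitz in $x$ over the relevant range. Hence
$$mE|S_\sigma|-E(\sigma|S_\sigma|)=cm^{3/2}+O(m).$$
For any positive integer $m'$, (15) applied to $\sigma\wedge m'$ gives
$$m'E|S_\sigma|-E(\sigma|S_\sigma|)\le c\,m'^{3/2}+O(m').$$
Subtract, take $m'\sim(1\pm\delta)m$, and let $m\to\infty$ and then $\delta\to0$. This yields $E|S_\sigma|\sim\frac32c\sqrt m$, and the other assertion follows. □

## 5. Concluding comments.

When only the identity of the better treatment is unknown, no distribution of the horizon can bring the participants' share down to one quarter. A design that does so must give up some expected successes overall.

Simons studied two-point priors in the expectation that they would reveal features of the general case. Theorem 3 marks a limit to this. In the four-point example, a large but improbable effect determines when the trial stops, while a small but probable effect accounts for nearly all of the loss.

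That example requires very small success probabilities, and the rate in Theorem 3 may change if they are kept away from zero and one. The exact value of $\varphi(R)$ for finite $R$ is also undetermined. In particular, it has not been shown that the bound of one quarter survives when the odds ratio is known but the baseline success rate is not.

## References

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Chernoff, H. and Petkau, A. J. (1981). Sequential medical trials involving paired data. *Biometrika* **68** 119–132.

Chow, Y. S., Robbins, H. and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, Boston.

Colton, T. (1963). A model for selecting one of two medical treatments. *J. Amer. Statist. Assoc.* **58** 388–400.

Jobjörnsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. arXiv:1712.05547.

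Lai, T. L., Levin, B., Robbins, H. and Siegmund, D. (1980). Sequential medical trials. *Proc. Nat. Acad. Sci. U.S.A.* **77** 3135–3138.

Simons, G. (1986). Bayes rules for a clinical-trials model with dichotomous responses. *Ann. Statist.* **14** 954–970.

Simons, G. (n.d.). A random horizon model for sequential clinical trials. Report, University of North Carolina.
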